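\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pr}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Fill}{Fill}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Hulls of mixed fractional Brownian motion:\\ absolute continuity and statistical identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a bounded time interval, we compare the hulls of a Wiener process with those of its sum with an independent fractional Brownian motion of Hurst parameter $H>1/2$. The two paths have singular laws for $H\le 3/4$. We prove that their convex hulls have equivalent laws for every $H>1/2$ in every dimension, and that in the plane their outer boundaries have equivalent laws for $H>2/3$. For the planar filled hull observed at all times we find the threshold: the laws are equivalent for $H>23/32$ and singular for $1/2<H<23/32$. The value $H=23/32$, and the outer boundary for $H\le 2/3$, are left open.

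\medskip\noindent MSC 2020: 60G22, 60G30, 60J65, 62M07, 60D05.
\end{abstract}

\section{Introduction}

The fractional Brownian motion (fBm) $B^H$ is the centered Gaussian process that starts at zero and satisfies
\[
\E (B^H_t-B^H_s)^2=|t-s|^{2H}.
\]
Throughout the paper $H\in(1/2,1)$, so $B^H$ is smoother than a Wiener process and has positively correlated increments. Adding it to an independent Wiener process $W$ gives the mixed model
\begin{equation}\label{model}
M_t=aB^H_t+bW_t,\qquad t\in[0,T],
\end{equation}
with $a,b>0$. We let both processes take values in $\R^d$, with independent coordinates.

Dozzi, Mishura and Shevchenko \cite{DMS} asked what a single trajectory of \eqref{model} reveals about its fractional component. From power variations along dyadic partitions they built strongly consistent estimators of $H$ below $3/4$. That bound cannot be passed: the laws of $M$ and $bW$ are equivalent for $H>3/4$, and singular for $1/2<H\le3/4$ \cite{Ch,CCK}.

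A planar trajectory is often known only through the region that it occupies. Our aim is to answer the same question for data of this kind. For a compact set $A\subset\R^2$, let $\Fill A$ be the complement of the unbounded component of $\R^2\setminus A$. For a path $x$ put
\[
C_t(x)=\conv x[0,t]\quad(d\ge1),\qquad K_t(x)=\Fill x[0,t]\quad(d=2).
\]
The set $K_t$ is the filled hull. It determines, and is determined by, the outer boundary (or frontier) $\partial K_t$. We prove the following for all $a,b,T>0$.
\begin{itemize}
\item The laws of $C_T(M)$ and $C_T(bW)$ are equivalent for every $H>1/2$ and $d\ge 1$ (Theorem~\ref{th:conv}).
\item For $d=2$, the laws of $\partial K_T(M)$ and $\partial K_T(bW)$ are equivalent if $H>2/3$ (Theorem~\ref{th:front}).
\item For $d=2$, the laws of the processes $(K_t(M))_{t\le T}$ and $(K_t(bW))_{t\le T}$ are equivalent if $H>23/32$, and singular if $1/2<H<23/32$ (Theorems~\ref{th:grow} and~\ref{th:sing}).
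\end{itemize}
Thus for $2/3<H\le3/4$ the process $M$ is not a semimartingale and its law is singular to that of $bW$, yet its outer boundary has every almost sure property of the Brownian frontier. The three bounds have the common form $3/4-\eta/8$. Here $\eta=2$ is the exponent for two Brownian paths to stay in a half-space, while $\eta=2/3$ and $\eta=1/4$ are the disconnection exponents of two paths and of one path. We do not decide the case $H=23/32$, and we do not prove that $2/3$ is sharp.

Inference in \eqref{model} from values of the process is by now well developed. Optimal rates are found in \cite{CDM}, and local asymptotic normality at $H=3/4$ is studied in \cite{CSXZ}. On the geometric side, the disconnection exponents were computed by Lawler, Schramm and Werner \cite{LSW}, who also related the Brownian frontier to $\mathrm{SLE}_{8/3}$ \cite{LSW2}. Peres and Sousi \cite{PS} studied hitting probabilities and dimensions of Brownian motion with a drift outside the Cameron--Martin space. We know of no earlier comparison of the laws of these hulls in the range $H\le 3/4$.

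Several ideas that we use come from elsewhere. The absolute continuity criterion is that of Kabanov, Liptser and Shiryaev \cite{KLS}. Bounding the sensitivity of a functional by the number of variables that an adaptive procedure must read is in the spirit of Schramm and Steif \cite{SS}. Disconnection exponents were transferred to random walks in \cite{LP}, and the stability of Brownian intersections is the ``no touching'' property of \cite{BCL}. Nolin and Werner \cite{NW} proved singularity of near-critical percolation interfaces by adding up many small local biases, and our test follows that plan.

Section~\ref{sec:abs} gives a general criterion for a functional of $M$ to have the same null sets as the corresponding functional of $bW$. Section~\ref{sec:count} estimates the number of dyadic intervals on which a hull can depend. Section~\ref{sec:stat} derives the equivalence results and constructs the test for $H<23/32$.

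\section{Absolute continuity for sparse observations of mixed models}\label{sec:abs}

The process $M_{Tt}/(b\sqrt T)$ is again of the form \eqref{model}, so from now on $b=T=1$. We write
\[
\theta=2H-1 .
\]
The letters $C,c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the uniform norm.

Let $\D_j$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-j}$. For a continuous $x\colon[0,1]\to\R^d$ with $x(0)=0$, let $x^{(j)}$ be its linear interpolation at the points $i2^{-j}$. The coefficient of $x$ at $I=[s,s']\in\D_j$ is
\[
x_I=2^{j/2}\bigl(2x(\tfrac{s+s'}2)-x(s)-x(s')\bigr).
\]
The path $x^{(j)}$ is determined by $x(1)$ and the coefficients of levels less than $j$. For $J\ge1$, let $\RR_J$ be the set of paths with $|x_I|\le j$ for all $I\in\D_j$, $j\ge J$. On $I\in\D_j$ the difference $x^{(j+1)}-x^{(j)}$ is a tent of height $2^{-j/2-1}x_I$, so
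\begin{equation}\label{delta}
\|x-x^{(j)}\|\le\delta_j:=6j2^{-j/2},\qquad x\in\RR_J,\ j\ge J .
\end{equation}
The coefficients of $M$ are centered Gaussian vectors with bounded variances. Hence
\begin{equation}\label{regular}
\pr(M\notin\RR_j)\le Ce^{-cj^2},
\end{equation}
and the same holds for $W$.

A \emph{selection} is a sequence of Borel maps $x\mapsto S_j(x)\subset\D_j$, $j\ge1$, such that $S_j(x)$ depends only on $x^{(j)}$. We say that it \emph{determines} a measurable map $F$ on paths if, for every $J$, we have $F(\tilde x)=F(x)$ whenever
\begin{equation}\label{agree}
x,\tilde x\in\RR_J,\qquad \tilde x^{(J)}=x^{(J)},\qquad \tilde x_I=x_I\ \text{ for all } I\in S_j(x),\ j\ge J .
\end{equation}

\begin{theorem}\label{th:splice}
Let $H\in(1/2,1)$, and let $F$ be determined by a selection $(S_j)$. Assume that
\begin{equation}\label{sparse}
\sum_{j\ge1} j^2\,2^{-2\theta j}\,\#S_j(x)<\infty
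\end{equation}
almost surely, both for $x=M$ and for $x=W$. Then the laws of $F(M)$ and $F(W)$ are equivalent.
\end{theorem}

\begin{remark}
Taking $S_j=\D_j$ gives Cheridito's equivalence for $H>3/4$. The dyadic quadratic variations $V_{2^j}$ used in \cite{DMS} satisfy $2V_{2^{j+1}}-V_{2^j}=2^{-j}\sum_{I\in\D_j}|M_I|^2$, so they use all coefficients of a level. The theorem concerns functionals that use only a few. Those few may be chosen by looking at both the past and the future of the path.
\end{remark}

\begin{proof}
We first recall a special case of the criterion of \cite{KLS}. Let $\zeta_1,\zeta_2,\dots$ be independent standard Gaussian vectors in $\R^d$. Let $\alpha_v\in\R^d$ and $\beta_v\in[C^{-1},C]$ be predictable, that is, functions of $(\zeta_u)_{u<v}$. Then
\begin{equation}\label{kls}
\sum_v\bigl(|\alpha_v|^2+(\beta_v-1)^2\bigr)<\infty\ \text{ a.s.}\quad\Longrightarrow\quad
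\mathrm{Law}\bigl((\alpha_v+\beta_v\zeta_v)_v\bigr)\ll\mathrm{Law}\bigl((\zeta_v)_v\bigr).
\end{equation}
Indeed, replace $(\alpha_v,\beta_v)$ by $(0,1)$ from the first $v$ at which the partial sum exceeds $A$. By the chain rule, the relative entropy of the modified sequence is at most
\[
\frac12\,\E\sum_v\bigl(|\alpha_v|^2+d(\beta_v^2-1-2\log\beta_v)\bigr)\le CA,
\]
so its law is absolutely continuous. The modified sequence equals the original one with probability tending to $1$ as $A\to\infty$. This proves \eqref{kls}.

Now list the coefficients of $M$: first $M_1$, then the $M_I$ level by level. They have the form $M_v=\int h_v\,dM$, where $(h_v)$ is the Haar basis of $L^2[0,1]$. Each coordinate of this sequence has covariance matrix $\mathrm{Id}+Q$, where
\[
Q_{uv}=\langle h_u,q*h_v\rangle,\qquad q(t)=a^2H(2H-1)|t|^{\theta-1}.
\]
The convolution of $q$ with the Haar wavelet is bounded and is $O(|t|^{\theta-2})$ at infinity, so it belongs to $L^2(\R)$. By Parseval's identity and scaling, for $v$ of level $j$,
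\begin{equation}\label{column}
\sum_uQ_{uv}^2\le\|q*h_v\|^2_{L^2(\R)}=C2^{-2\theta j}.
\end{equation}
Write
\[
M_v=m_v+s_v\zeta_v,\qquad m_v=\E[M_v\mid M_u,\ u<v],
\]
where $s_v>0$ is deterministic and the $\zeta_v$ are independent standard Gaussian vectors. Thus $(M_v)=L(\zeta_v)$, where $L$ is lower triangular with diagonal $(s_v)$ and $LL^{\top}=\mathrm{Id}+Q\ge\mathrm{Id}$. The finite sections of $L^{-1}$ have norm at most $1$. Therefore $s_v\ge1$, and $L^{-1}$ is a contraction of $\ell^2$. The Gaussian regression formula and \eqref{column} give
\[
\E|m_v|^2\le d\sum_{u<v}Q_{uv}^2\le C2^{-2\theta j},\qquad 0\le s_v-1\le Q_{vv}\le C2^{-\theta j}.
\]
By the Borel--Cantelli lemma, almost surely, for all but finitely many $v$,
\begin{equation}\label{small}
|m_v|+(s_v-1)(1+|\zeta_v|)\le Cj2^{-\theta j}.
\end{equation}
The path $Y$ with coefficients $(\zeta_v)$ is a Wiener process. Fix $J$ and put $\Omega_J=\{M,Y\in\RR_J\}$. By \eqref{regular}, $\pr(\Omega_J)\to1$ as $J\to\infty$.

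Let $\chi_v=1$ if $v$ precedes level $J$ or belongs to $S_j(M)$ for some $j\ge J$, and let $\chi_v=0$ otherwise. This sequence is predictable. Define $\tilde M$ by the coefficients
\[
\tilde M_v=\chi_vM_v+(1-\chi_v)\zeta_v=\chi_vm_v+\bigl(1+\chi_v(s_v-1)\bigr)\zeta_v .
\]
By \eqref{sparse}, \eqref{small} and \eqref{kls}, the law of $\tilde M$ is absolutely continuous with respect to that of $W$. On $\Omega_J$ the pair $M,\tilde M$ satisfies \eqref{agree}, so $F(\tilde M)=F(M)$. Consequently, if $\pr(F(W)\in A)=0$, then $\pr(F(M)\in A)\le1-\pr(\Omega_J)$ for every $J$, and hence $\pr(F(M)\in A)=0$.

For the converse, define $\chi_v$ using $S_j(Y)$ instead, and put
\[
\tilde Y_v=\chi_v\zeta_v+(1-\chi_v)M_v=M_v+g_v,\qquad g_v=-\chi_v\bigl(m_v+(s_v-1)\zeta_v\bigr).
\]
By \eqref{sparse} and \eqref{small}, $g\in\ell^2$ almost surely, and so $L^{-1}g\in\ell^2$. Since $L^{-1}$ is lower triangular with diagonal $(s_v^{-1})$,
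\[
(L^{-1}g)_v=\alpha_v+(\beta_v-1)\zeta_v,\qquad \beta_v=1+\chi_v(s_v^{-1}-1),
\]
with $\alpha_v$ predictable. Again by \eqref{sparse} and \eqref{small}, the sequences $\beta_v-1$ and $(\beta_v-1)\zeta_v$ are square summable, and hence so is $\alpha_v$. Thus \eqref{kls} applies to $L^{-1}(\tilde Y_v)=(\alpha_v+\beta_v\zeta_v)$. Applying $L$, we see that the law of $\tilde Y$ is absolutely continuous with respect to that of $M$. On $\Omega_J$ we have $F(\tilde Y)=F(Y)$, and we conclude as before.
\end{proof}

\section{Asymptotic behaviour of the number of exposed intervals}\label{sec:count}

Let $\HH$ denote either $\conv$ or, when $d=2$, $\Fill$. For compact sets $A,A'$, the set $\HH A$ is compact and contains $A$, and
\begin{equation}\label{H1}
A'\subset\HH A\ \Longrightarrow\ \HH A'\subset\HH A .
\end{equation}
Moreover, for every $t$,
\begin{equation}\label{H2}
\{(y,w)\in\R^d\times C([0,1],\R^d):\ y\in\HH w[0,t]\}\quad\text{is closed}.
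\end{equation}
For $\Fill$ this holds because a point outside the hull is joined to infinity by a curve at positive distance from $w[0,t]$. The same observation shows that the increasing family $K_t$ is right-continuous. We give the space of compact sets the Borel $\sigma$-field of the Hausdorff metric, and identify the process $(K_t)$ with its values at rational times.

For $I\in\D_j$, let $N_I$ be the closed $2\delta_j$-neighbourhood of the segment $x^{(j)}(I)$. We call $I$ \emph{hidden at time $t$} if
\[
N_I\subset\HH w[0,t]\quad\text{for every continuous $w$ with }\|w-x^{(j)}\|\le\delta_j,
\]
and \emph{exposed at time $t$} otherwise. By \eqref{H2}, being hidden is a closed condition on $x^{(j)}$. We obtain three selections:
\begin{itemize}
\item $S_j^{\conv,t}$ consists of the intervals $[s,s']\in\D_j$ with $s<t$ that are exposed at time $t$ for $\HH=\conv$;
\item $S_j^{\Fill,t}$ is defined in the same way for $\HH=\Fill$;
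\item $S_j^{\rm grow}$ consists of the intervals $[s,s']\in\D_j$ that are exposed at time $s$ for $\HH=\Fill$.
\end{itemize}

\begin{proposition}\label{pr:det}
These selections determine $C_t$, $K_t$ and $(K_t)_{t\le1}$, respectively.
\end{proposition}

\begin{proof}
Assume \eqref{agree}, and fix $t$. For $k\ge J$, let $z^k$ be the path whose coefficients are those of $x$ before level $k$ and those of $\tilde x$ from level $k$ on. Then $z^J=\tilde x$ and $z^k\in\RR_J$. By \eqref{delta}, both $z^k$ and $z^{k+1}$ are within $\delta_k$ of $x^{(k)}$. In particular $z^k\to x$ uniformly.

The paths $z^k$ and $z^{k+1}$ differ only inside unselected intervals $I\in\D_k$, where both take values in $N_I$. If such an interval begins before $t$, it is hidden at time $t$. (For $S^{\rm grow}$ it is hidden already at its left endpoint.) So each of the sets $z^k[0,t]$ and $z^{k+1}[0,t]$ lies in the hull of the other, and by \eqref{H1} their hulls coincide. Thus $\HH z^k[0,t]=\HH\tilde x[0,t]$ for all $k$.

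Let $k\to\infty$. Since $\HH\tilde x[0,t]$ is closed, it contains $x[0,t]$, and therefore also $\HH x[0,t]$. The reverse inclusion follows from \eqref{H2}.
\end{proof}

To count the exposed intervals we use the disconnection exponents. Let $p\in\{1,2\}$, and let $Z^1,\dots,Z^p$ be independent planar Brownian motions started on the unit circle and stopped on the circle of radius $R$. Let $\Gamma$ be the union of their ranges. Uniformly in the starting points,
\begin{equation}\label{lsw}
\pr(0\notin\Fill\Gamma)\le R^{-\eta_p+o(1)},\quad R\to\infty,\qquad \eta_1=\tfrac14,\quad \eta_2=\tfrac23 .
\end{equation}
See \cite{La} for the exponents in this form, and \cite[Corollary 1.2]{LSW} for their values.

We need a version of \eqref{lsw} that survives perturbation. Say that a family of curves \emph{$\beta$-surrounds} the origin if, whenever each curve is replaced by a continuous curve within uniform distance $\beta$, the origin lies in the filling of the union of the new ranges.

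\begin{proposition}\label{pr:robust}
For every $\eps>0$ there are $R>1$ and $\beta\in(0,1)$ such that, for all starting points on the unit circle, the stopped paths $Z^1,\dots,Z^p$ fail to $\beta$-surround the origin with probability at most $R^{-\eta_p+\eps}$.
\end{proposition}

\begin{proof}
Fix $R$ and the starting points. Cut each stopped path at the multiples of $2^{-n}$, and call the resulting curves the pieces of generation $n$. We claim that, almost surely, any two intersecting pieces of the same generation still intersect after all sufficiently small perturbations of the paths.

This is clear for consecutive pieces of one path. Otherwise, let $A$ be the range of the first piece, which we take to be the earlier one if both belong to the same path. Let $Z$ be the path containing the second piece, and let $\sigma$ be the first time at which that piece meets $A$. The set $A$ has zero area and contains at most one point of the circle of radius $R$. So almost surely $\sigma$ is not the last time of the second piece.

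Fix a smooth curve $\lambda$ on $[0,1]$ that starts at $0$, moves out, goes once around $0$ and crosses itself transversally. Choose it and $\beta_0>0$ so that every curve within $\beta_0$ of $\lambda$ separates the disc $B(0,\beta_0)$ from the exterior of $B(0,1)$. By the strong Markov property, scaling, the support theorem and Blumenthal's zero-one law, there are almost surely arbitrarily small $h>0$ with
\[
\sup_{u\le1}\bigl|h^{-1}\bigl(Z(\sigma+h^2u)-Z(\sigma)\bigr)-\lambda(u)\bigr|<\beta_0/2 .
\]
The first piece passes through $Z(\sigma)$ and has positive diameter. For small $h$ it therefore joins $B(Z(\sigma),\beta_0h)$ to the exterior of $B(Z(\sigma),h)$, and so do its small perturbations. These meet every small perturbation of the second piece, which proves the claim.

Almost surely $0\notin\Gamma$. Suppose that $0\in\Fill\Gamma$. Take $n$ so large that each piece lies in an open disc not containing $0$, and choose a branch of the argument on each disc. For two intersecting pieces, the branches differ by a constant on the intersection of the two discs. If these constants summed to zero along every cycle of intersecting pieces, we could adjust the branches to obtain a continuous argument on $\Gamma$. By Borsuk's separation theorem, a compact set separating $0$ from infinity has no continuous argument. So the sum is nonzero along some cycle. After a small perturbation the pieces remain in their discs, and consecutive pieces of this cycle still intersect. The perturbed union then contains a closed curve with nonzero winding number around $0$.

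We have shown that the probability of $\beta$-surrounding increases to $\pr(0\in\Fill\Gamma)$ as $\beta\downarrow0$. By \eqref{lsw}, we can choose $R$ so that $\pr(0\notin\Fill\Gamma)\le\frac12R^{-\eta_p+\eps}$ for all starting points. Each choice of starting points then has a suitable $\beta$. Rotating each path about $0$ by an angle of at most $\beta/(2R)$ shows that $\beta/2$ is suitable for all nearby starting points. Compactness finishes the proof.
\end{proof}

\begin{theorem}\label{th:count}
Let $H\in(1/2,1)$, $a\ge0$ and $t\in(0,1]$. Let $S_j$ be $S_j^{\conv,t}$, $S_j^{\Fill,t}$ or $S_j^{\rm grow}$, and let $\eta$ be $2$, $2/3$ or $1/4$, respectively. Then for every $\eps>0$
\[
\E\,\#S_j(M)\le C\,2^{j(1-\eta/2+\eps)} .
\]
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small and $j$ is large. Let $I=[s,s']\in\D_j$. Extend $W$ to a two-sided Wiener process, and put
\[
Z^1(u)=W_{s-u}-W_s,\qquad Z^2(u)=W_{s+u}-W_s .
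\]
In the first two cases we take $s<t$, use both paths, and set $m=\min(s,t-s)$. In the third case we use only $Z^1$ and set $m=s$. For $\HH=\Fill$, take $R,\beta$ from Proposition~\ref{pr:robust}. For $\HH=\conv$, take $\beta=1$ and a large constant $R$ specified below.

Put $\rho_i=R^i2^{-j(1/2-\eps)}$, and let $n$ be the largest index with $\rho_n\le2^{-\eps j}\sqrt m$. (If there is none, the bound \eqref{one} below is trivial.) Let $T^l_i$ be the first time at which $|Z^l|=\rho_i$. For $i<n$, \emph{block} $i$ consists of the curves $\rho_i^{-1}Z^l$ on $[T^l_i,T^l_{i+1}]$. Given the previous blocks, these are independent Brownian motions started on the unit sphere and stopped at radius $R$.

Fix $\gamma\in(1/2,H)$. By \eqref{regular}, Fernique's theorem and the exponential tail of exit times, the following conditions all hold outside an event of probability $Ce^{-cj^2}$:
\begin{gather*}
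M\in\RR_j,\qquad |M_{s'}-M_s|\le\delta_j,\qquad T_i^l\le j^2\rho_i^2\ \ (i\le n),\\
a|B^H_u-B^H_{u'}|\le j|u-u'|^{\gamma}\ \ (u,u'\in[0,1]).
\end{gather*}
Under these conditions $T^l_n\le m$. Moreover, if $\|w-M^{(j)}\|\le\delta_j$, $y\in N_I$ and $u\in[T_i^l,T_{i+1}^l]$, then
\begin{equation}\label{close}
|w(s\mp u)-y-Z^l(u)|\le5\delta_j+j\,(j^2\rho_{i+1}^2)^\gamma\le\beta\rho_i ,
\end{equation}
with the minus sign for $l=1$ and the plus sign for $l=2$. The last inequality holds because $\delta_j/\rho_0\to0$ and $j^3\rho_i^{2\gamma-1}\le j^32^{-\eps j(2\gamma-1)}\to0$.

Let $\HH=\Fill$. If some block $\beta$-surrounds the origin, then \eqref{close} shows that $I$ is hidden. By Proposition~\ref{pr:robust}, all blocks fail with probability at most $R^{-n(\eta-\eps)}$.

Let $\HH=\conv$. If $I$ is exposed, there are $w$, $y$ and a unit vector $e'$ with $\langle w(u)-y,e'\rangle<0$ for all $u\le t$. Fix a finite $1/R$-net of the unit sphere, and let $e$ be its point nearest to $e'$. By \eqref{close}, both curves of every block stay in the half-space $\{\langle\cdot,e\rangle\le2\}$. A Brownian motion started on the unit sphere stays in this half-space for time $(R/\log R)^2$ with probability $O(R^{-1}\log R)$. It reaches radius $R$ before that time with probability $O(e^{-c\log^2R})$. So for large $R$ and fixed $e$, each block has conditional probability at most $R^{-2+\eps}$ of staying in the half-space. Summing over the net gives the bound $CR^{-n(2-\eps)}$.

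In all cases $R^{-n}\le R\,2^{2\eps j}(2^jm)^{-1/2}$, so
\begin{equation}\label{one}
\pr(I\in S_j(M))\le C\,2^{4\eps j}(1+2^jm)^{-(\eta-\eps)/2}+Ce^{-cj^2}.
\end{equation}
As $I$ varies, at most two of the numbers $2^jm$ fall in any interval $[i,i+1)$. Since $(\eta-\eps)/2<1$, summation gives $\E\,\#S_j(M)\le C2^{j(1-\eta/2+5\eps)}$. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Statistical identification from hulls}\label{sec:stat}

We now ask whether the hulls show the presence of the fractional component. By scaling, the results below hold for all $b,T>0$ when $W$ is replaced by $bW$.

\subsection{Identification from finitely many hulls}

\begin{theorem}\label{th:conv}
Let $d\ge1$, $a>0$ and $H\in(1/2,1)$. For any $t_1,\dots,t_m\in(0,1]$, the laws of $(C_{t_i}(M))_{i\le m}$ and $(C_{t_i}(W))_{i\le m}$ are equivalent.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:det}, the union of the selections $S_j^{\conv,t_i}$ determines this vector. Theorem~\ref{th:count} applies both to $M$ and, with $a=0$, to $W$. It shows that the series \eqref{sparse} has finite expectation if
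\begin{equation}\label{crit}
2\theta>1-\eta/2,\qquad\text{that is,}\qquad H>\tfrac34-\tfrac\eta8 .
\end{equation}
Here $\eta=2$, so Theorem~\ref{th:splice} applies for every $H>1/2$.
\end{proof}

\begin{theorem}\label{th:front}
Let $d=2$, $a>0$ and $H\in(2/3,1)$. For any $t_1,\dots,t_m\in(0,1]$, the laws of $(K_{t_i}(M))_{i\le m}$ and $(K_{t_i}(W))_{i\le m}$ are equivalent. The same is true for the outer boundaries.
\end{theorem}

\begin{proof}
Repeat the previous proof with $S_j^{\Fill,t_i}$, and put $\eta=2/3$ in \eqref{crit}.
\end{proof}

\begin{remark}
In particular, for $H>2/3$ the outer boundary of $M$ has Hausdorff dimension $4/3$, by \cite[Corollary 1.3]{LSW}. Within the range of either theorem, the laws for different values of $(a,H)$ are mutually equivalent. Hence these data admit no consistent estimator of $a$ or $H$, and no consistent test of $a=0$.
\end{remark}

\subsection{Identification from the growing hull}

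In this subsection $d=2$, and the observation is the process $(K_t)_{t\le1}$.

\subsubsection{$H\in(23/32,1)$}

\begin{theorem}\label{th:grow}
For $a>0$ and $H\in(23/32,1)$, the laws of $(K_t(M))_{t\le1}$ and $(K_t(W))_{t\le1}$ are equivalent.
\end{theorem}

\begin{proof}
Argue as in Theorem~\ref{th:conv} with $S_j^{\rm grow}$, and put $\eta=1/4$ in \eqref{crit}.
\end{proof}

\subsubsection{$H\in(1/2,23/32)$}

In this range the fractional component can be detected. We place small discs in the plane and measure how far the hull advances into a disc shortly after touching it. For the mixed model the advance is slightly larger on average.

Fix $\eps\in(0,7/32)$. For an integer $k\ge1$ put
\[
\ell=2^{-k},\qquad \ell'=\ell^{1+\eps},\qquad r=\ell^{2+4\eps},\qquad n=\lfloor\ell^{-7/4+\eps}\rfloor .
\]
Let $x$ be a path with hulls $K_t$. For $z\in\ell\mathbb Z^2$ with $|z|>2\ell$, let $\tau_z$ be the hitting time of the closed disc $\bar B(z,2\ell)$. We call $z$ \emph{reached} if $\tau_z\le1$ and $z\notin K_{\tau_z}$. We call it \emph{good} if, in addition,
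\begin{equation}\label{good}
z\notin\Fill\bigl(K_{\tau_z}\cup\bar B(x(\tau_z),\ell')\bigr).
\end{equation}
These notions depend only on the hull process. Indeed, $\dist(z,K_t)$ equals $\min_{s\le t}|x(s)-z|$ while $z\notin K_t$, and equals zero afterwards. So $z$ is reached exactly when this distance takes the value $2\ell$. The first time at which it does so is $\tau_z$, and $x(\tau_z)$ is the unique point of $K_{\tau_z}$ nearest to $z$.

Put $\sigma_0=\ell^2-r$. Let $\sigma_i$ be the first time in $[\sigma_{i-1}+r,1-r]$ of the form $\tau_z$ with $z$ good. Let $z_i$ be the corresponding point, with ties broken by a fixed rule, and put
\[
e_i=\frac{z_i-x(\sigma_i)}{2\ell},\qquad \xi_i=2\ell-\dist(z_i,K_{\sigma_i+r}).
\]
If there is no such time, put $\sigma_i=\max(1,\sigma_{i-1}+r)$, $e_i=\e:=(1,0)$ and $\xi_i=0$. The $\sigma_i$ are stopping times. For a planar path $w$ on $[0,r]$ with $w(0)=0$, define
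\[
\psi(w)=2\ell-\min_{u\le r}|w(u)-2\ell\e|,
\]
and let $\mu=\E\psi(W)$. Note that $0\le\psi(w)\le\|w\|$, so $\E\psi(W)^2\le Cr$. Our test accepts the hypothesis $a=0$ on the event
\[
A_k=\Bigl\{\sigma_n\le1-r,\quad\sum_{i=1}^n(\xi_i-\mu)\le k\sqrt{nr}\Bigr\}.
\]
This event involves neither $a$ nor $H$.

First we check that a Wiener process has enough good points. We use the following result \cite[Corollary 1.4]{LSW}: almost surely, the set of pioneer points $\{W_t:\ t\le1,\ W_t\in\partial K_t(W)\}$ has Hausdorff dimension $7/4$.

\begin{proposition}\label{pr:many}
For $x=W$ we have $\pr(\sigma_n\le1-r)\to1$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Let $\nu>0$ be small, and let $\tau'_z$ be the hitting time of $\bar B(z,\ell)$. Call $z$ \emph{deep} if $\tau_z'\le1$ and $z\notin K_{\tau'_z}$. A deep point is reached.

Let $W_t$ be a pioneer point with $|W_t|>3\ell$, and choose $z\in\ell\mathbb Z^2$ with $|z-W_t|<\ell$. Then $\tau'_z\le t$. The open disc $B(z,\ell)$ misses $W[0,\tau'_z]$ and contains points outside $K_t$, so $z$ is deep. Thus the discs of radius $\ell$ around the deep points, together with $\bar B(0,3\ell)$, cover the pioneer points. It follows that, almost surely, for all large $k$,
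\begin{equation}\label{deep}
\#\{z\text{ deep}\}\ge\ell^{-7/4+\nu}.
\end{equation}

Next, consider the event that $W\in\RR_{2k}$ and that $W$ oscillates by at most $k\ell$ on every time interval of length $\ell^2$ in $[0,1]$. Its probability is at least $1-Ce^{-ck^2}$. On this event, each such interval contains at most $Ck^2$ of the times $\tau_z$. If $z$ is reached, then $W_{\tau_z}\in\partial K_{\tau_z}$. An interval $I\in\D_{2k}$ containing $\tau_z$ must then belong to $S_{2k}^{\rm grow}(W)$, because $W_{\tau_z}$ is an interior point of $N_I$. Off this event we bound the number of reached points by $C(1+\|W\|/\ell)^2$ and use the Cauchy--Schwarz inequality. Theorem~\ref{th:count} now gives
\begin{equation}\label{reached}
\E\,\#\{z\text{ reached}\}\le C\ell^{-7/4-\nu}.
\end{equation}

Suppose that $z$ is reached but not good. If after $\tau_z$ the path closes a loop around $\bar B(W_{\tau_z},\ell')$ before it leaves $B(W_{\tau_z},\ell/2)$, then $z$ enters the hull before $\tau'_z$, and so $z$ is not deep. The passage across each dyadic annulus between these two radii produces such a loop with conditional probability bounded below. Hence, given the path up to $\tau_z$, the point $z$ is deep with probability at most $C(\ell'/\ell)^{c_0}=C\ell^{c_0\eps}$, where $c_0>0$ is universal. By \eqref{reached}, the expected number of deep points that are not good is at most $C\ell^{-7/4-\nu+c_0\eps}$.

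Take $\nu<\min(\eps,c_0\eps/2)$. By \eqref{deep} and Markov's inequality, with probability tending to $1$ there are at least $\frac12\ell^{-7/4+\nu}$ good points. Each of their hitting times lies in $[0,\ell^2]$, in $[1-r,1]$, or in some $[\sigma_i,\sigma_i+r]$ with $i\ge1$ and $\sigma_i\le1-r$. So the number of such $i$ is at least $ck^{-2}\ell^{-7/4+\nu}-2$, which exceeds $n$ for large $k$.
\end{proof}

To analyse the test for the mixed model, we write $M$ as a causal perturbation of a Wiener process. The tool is the classical factorization of a spectral density by an outer function \cite{DM}. Put
\[
g(u)=u^{\theta-1}e^{-u}/\Gamma(\theta),\qquad u>0 .
\]

\begin{proposition}\label{pr:rep}
Let $a>0$ and $\theta\in(0,1/2)$. Let $V$ be a two-sided planar Wiener process, and put $G_t=\int_0^\infty g(u)V_{t-u}\,du$. There is a continuous process $X$ with the law of $M$, adapted to the filtration $\sigma(V_s,\,s\le t)$, such that
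\[
X_t=V_t+c_*(G_t-G_0)+\Xi_t ,
\]
where $c_*>0$. The processes $G$ and $\Xi$ are centered Gaussian, and for some $\kappa>0$ and all $s,t\in[0,1]$
\[
\E|G_t-G_s|^2\le C|t-s|^{1+2\theta},\qquad \E|\Xi_t-\Xi_s|^2\le C|t-s|^{1+2\theta+2\kappa}.
\]
\end{proposition}

\begin{proof}
We work with one coordinate. Let $\Psi$ be analytic for $\operatorname{Re}p>0$, continuous up to the imaginary axis except at $0$, and real for $p>0$. Assume that $|\Psi(p)|\le C(1+|p|^{-\theta/2})$. Then $\Psi(p)(1-e^{-pt})/p$ belongs to the Hardy space $H^2$. By the Paley--Wiener theorem, it is the Laplace transform of a real function $f_t\in L^2(0,\infty)$. The process
\[
X^\Psi_t=\int_{-\infty}^tf_t(t-s)\,dV_s
\]
is adapted and depends linearly on $\Psi$. By Plancherel's identity,
\begin{equation}\label{spec}
\E(X_t^\Psi-X_s^\Psi)^2=\frac1{2\pi}\int_\R\frac{|e^{i\lambda(t-s)}-1|^2}{\lambda^2}\,|\Psi(i\lambda)|^2\,d\lambda .
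\end{equation}
The function $\Psi=1$ gives $V$, and $\Psi(p)=(1+p)^{-\theta}$ gives $G-G_0$.

The increments of $M$ satisfy \eqref{spec} with $|\Psi(i\lambda)|^2$ replaced by $1+A|\lambda|^{-\theta}$, for a constant $A>0$. Define
\[
\Phi(p)=\exp\Bigl(\frac1\pi\int_0^\infty\frac{\log(1+A(ps)^{-\theta})}{1+s^2}\,ds\Bigr),\qquad\operatorname{Re}p\ge0,\ p\ne0 .
\]
For $p>0$, and hence by analytic continuation for $\operatorname{Re}p>0$, the exponent equals
\[
\frac1\pi\int_0^\infty \frac{p}{p^2+\lambda^2}\log(1+A\lambda^{-\theta})\,d\lambda .
\]
Its real part is the Poisson integral of $\frac12\log(1+A|\lambda|^{-\theta})$, so $|\Phi(i\lambda)|^2=1+A|\lambda|^{-\theta}$. The definition also gives $|\Phi(p)|\le C(1+A|p|^{-\theta})^{1/2}$. Therefore $X=X^\Phi$ has the law of $M$.

For $\operatorname{Re}w\ge0$ we have $|\log(1+w)-w|\le|w|^2$. Since $2\theta<1$, it follows that
\[
\Phi(p)=1+c_*(1+p)^{-\theta}+O(|p|^{-2\theta}),\quad |p|\ge1,\qquad c_*=\frac A\pi\int_0^\infty\frac{s^{-\theta}}{1+s^2}\,ds .
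\]
Let $\Xi$ be the process corresponding to $\Phi(p)-1-c_*(1+p)^{-\theta}$. The two variance bounds follow from \eqref{spec}, with $\kappa=\frac12\min(\theta,\frac12-\theta)$.
\end{proof}

\begin{theorem}\label{th:sing}
Let $\eps\in(0,7/32)$. As $k\to\infty$, we have $\pr(W\in A_k)\to1$, while $\pr(M\in A_k)\to0$ for all $a>0$ and $1/2<H\le23/32-\eps$. Consequently, the laws of $(K_t(M))_{t\le1}$ and $(K_t(W))_{t\le1}$ are mutually singular for every $a>0$ and $H\in(1/2,23/32)$.
\end{theorem}

\begin{proof}
Let $O_i$ be the rotation taking $e_i$ to $\e$. Suppose that $\sigma_i\le1-r$ and that the path $x$ stays in $\bar B(x(\sigma_i),\ell')$ during $[\sigma_i,\sigma_i+r]$. Then $z_i\notin K_{\sigma_i+r}$ by \eqref{good}, and therefore
\begin{equation}\label{xi}
\xi_i=\psi\bigl(O_i(x(\sigma_i+\cdot)-x(\sigma_i))\bigr).
\end{equation}
Both $W$ and $M$ are H\"older continuous of every order below $1/2$, and $\ell'=\ell^{-\eps}\sqrt r$. So for either process, almost surely, once $k$ is large, \eqref{xi} holds for all $i$ with $\sigma_i\le1-r$.

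For $x=W$, the strong Markov property shows that the right-hand sides of \eqref{xi} are independent copies of $\psi(W)$. Chebyshev's inequality and Proposition~\ref{pr:many} give $\pr(W\in A_k)\to1$.

Now let $1/2<H\le23/32-\eps$, so that $\theta<1/2$, and take $x=X$ from Proposition~\ref{pr:rep}. The paths
\[
V^i(u)=O_i(V_{\sigma_i+u}-V_{\sigma_i}),\qquad 0\le u\le r,
\]
are independent Wiener processes. For a path $w$ on $[0,r]$, let $u^*(w)$ be the first time at which $|w(u)-2\ell\e|$ attains its minimum, and put
\[
\phi(w)=\int_0^{u^*}g(u^*-s)\langle w(s),\e\rangle\,ds .
\]
We claim that, almost surely, uniformly in $i$ with $\sigma_i\le1-r$,
\begin{equation}\label{key}
\xi_i\ge\psi(V^i)+c_*\phi(V^i)-o(r^{1/2+\theta}),\qquad k\to\infty .
\end{equation}

Let $\nu>0$ be sufficiently small in terms of $\eps$ and $\theta$. In the proof of \eqref{key}, the constants may be random, but they do not depend on $i$ or $k$. On $[0,1]$, the processes $V$, $X-V$ and $\Xi$ are H\"older continuous of orders $\frac12-\nu$, $\frac12+\theta-\nu$ and $\frac12+\theta+\kappa-\nu$, respectively. Also $|V_t-V_{t-v}|\le C(v^{1/2-\nu}+v)$ for $t\in[0,1]$ and $v>0$.

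Write $\sigma=\sigma_i$, $e=e_i$ and $u=u^*(V^i)$. Let $\Delta$ be the increment of $X-V$ over $[\sigma,\sigma+u]$. Bound the minimum in \eqref{xi} by the value at time $u$, and use
\[
|y+y'|\le|y|+\frac{\langle y,y'\rangle}{|y|}+\frac{|y'|^2}{2|y|}
\quad\text{with}\quad y=V^i(u)-2\ell\e,\quad y'=O_i\Delta .
\]
Since $y/|y|=-\e+O(\|V^i\|/\ell)$, this gives
\[
\xi_i\ge\psi(V^i)+\langle\Delta,e\rangle-C|\Delta|\bigl(\|V^i\|+|\Delta|\bigr)/\ell .
\]
The last term is $O(r^{1/2+\theta}\ell^{2\eps}r^{-2\nu})=o(r^{1/2+\theta})$. The contribution of $\Xi$ to $\Delta$ is also $o(r^{1/2+\theta})$. For $G$ we split the integral at time $\sigma$:
\begin{equation}\label{split}
\langle G_{\sigma+u}-G_\sigma,e\rangle=\phi(V^i)+\int_0^\infty\bigl(g(v)-g(u+v)\bigr)\langle V_\sigma-V_{\sigma-v},e\rangle\,dv .
\end{equation}
Here
\[
0\le g(v)-g(u+v)\le C\min(v^{\theta-1},rv^{\theta-2})e^{-v/2}.
\]

Before time $\sigma$ the path $X$ avoids the open disc of radius $2\ell$ centered at $X_\sigma+2\ell e$. Hence, for $v\le\ell^2\le\sigma$,
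\[
\langle X_\sigma-X_{\sigma-v},e\rangle\ge-\frac{|X_\sigma-X_{\sigma-v}|^2}{4\ell},
\]
and so
\[
\langle V_\sigma-V_{\sigma-v},e\rangle\ge-C\bigl(v^{1-2\nu}/\ell+\ell^{2\theta}v^{1/2-\nu}\bigr).
\]
For $v>\ell^2$ we use the lower bound $-C(v^{1/2-\nu}+v)$. Since $\theta<1/2$, the integral in \eqref{split} is at least
\[
-C\bigl(r\ell^{2\theta-1-4\nu}+\ell^{2\theta}r^{1/2+\theta-\nu}\bigr)
=-Cr^{1/2+\theta}\bigl(\ell^{2\eps(1-2\theta)-4\nu}+\ell^{2\theta}r^{-\nu}\bigr).
\]
For small $\nu$ the last bracket tends to zero. This proves \eqref{key}.

It remains to show that $\phi$ has a positive mean. Write $V^i(u)=\sqrt r\,w(u/r)$, where $w$ is a planar Wiener process on $[0,1]$, and let $\omega$ be the first coordinate of $w$. Since $\sqrt r/\ell\to0$, the function $(2\ell-|\sqrt r\,w-2\ell\e|)/\sqrt r$ converges uniformly to $\omega$. So for a fixed $w$, almost surely, $u^*/r$ converges to the unique time $t^*$ at which $\omega$ is maximal. Also $|\phi(V^i)|\le Cr^{1/2+\theta}\|w\|$. Hence $\E\phi(V^i)^2\le Cr^{1+2\theta}$, and by dominated convergence
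\[
r^{-1/2-\theta}\,\E\phi(V^i)\to\varkappa:=\frac1{\Gamma(\theta)}\int_0^1\E\bigl[(t^*-s)^{\theta-1}\omega_s;\ t^*>s\bigr]\,ds .
\]

Fix $s\in(0,1)$, and condition on the increments of $\omega$ after $s$. Let $h>0$ be the maximum of $\omega_t-\omega_s$ over $[s,1]$, attained at $t'$. The process $\tilde\omega_v=\omega_s-\omega_{s-v}$, $v\le s$, is a Wiener process independent of these increments, and $\tilde\omega_s=\omega_s$. Up to a null set, the event $\{t^*>s\}$ is $\{\min\tilde\omega>-h\}$, and on it $t^*=t'$. Optional stopping at the level $-h$ gives
\[
\E[\tilde\omega_s;\ \min\tilde\omega>-h]=h\,\pr(\min\tilde\omega\le-h)>0 .
\]
Thus $\varkappa>0$.

By Chebyshev's inequality, with probability tending to $1$,
\[
\sum_{i=1}^n\bigl(\psi(V^i)-\mu\bigr)\ge-k\sqrt{nr},\qquad \sum_{i=1}^n\phi(V^i)\ge\tfrac12\varkappa\,nr^{1/2+\theta}.
\]
By \eqref{key}, outside an event of vanishing probability, $\sigma_n\le1-r$ therefore implies
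\[
\frac1{\sqrt{nr}}\sum_{i=1}^n(\xi_i-\mu)\ge\tfrac14c_*\varkappa\sqrt n\,r^\theta-k .
\]
Our assumption on $H$ means that $2\theta\le7/8-4\eps$, so
\[
\sqrt n\,r^\theta\ge c\,\ell^{-7/8+\eps/2+(2+4\eps)\theta}\ge c\,2^{\eps k}.
\]
The normalized sum then exceeds $k$ for large $k$, and $\pr(X\in A_k)\to0$.

Finally, the events $A_k$ depend only on the hull process. Choose a subsequence along which both error probabilities are summable. The lower limit of the $A_k$ along this subsequence has probability $1$ for $W$ and $0$ for $M$. Since $\eps$ is arbitrary, the theorem is proved.
\end{proof}

\subsection{Summary}

The table compares the laws of observations of $M$ and of $bW$ in the plane. The last row is known \cite{Ch,CCK}; the others are proved above.

\begin{center}
\begin{tabular}{lcc}
\hline
Observation & Equivalent for & Singular for\\
\hline
finitely many convex hulls & $H>1/2$ & no $H>1/2$\\
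finitely many outer boundaries & $H>2/3$ & not decided for $H\le2/3$\\
filled hull at all times & $H>23/32$ & $1/2<H<23/32$\\
whole path & $H>3/4$ & $1/2<H\le3/4$\\
\hline
\end{tabular}
\end{center}

For $H\in(2/3,23/32)$, all finite-dimensional distributions of the two hull processes are equivalent, although the laws of the processes are singular.

For $H\in(23/32,3/4)$, the quadratic variations of \cite{DMS} recover $H$ from the path, but the entire history of the filled hull admits no consistent test for the presence of the fractional component.

Three questions remain. Our estimates lose arbitrarily small powers of the scale, so they do not cover $H=23/32$. Below that value we have constructed a test, but not an estimator of $H$. Lastly, we expect a single outer boundary to have a law singular to the Brownian one for $1/2<H<2/3$. Our test uses the order and speed of growth of the hull, and it does not prove this.

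\end{document}
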